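# The cost of freezing the multiplier in the minimal residual trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimal residual trust-region method (MRTR) of Zhang and Feng freezes the approximate Lagrange multiplier of the generalized Lanczos trust-region (GLTR) method and minimizes the residual over the Krylov subspace. We ask how much is lost by freezing a multiplier that is not yet correct. To answer this, we compare MRTR at each step with MINRES applied to the system shifted by the exact multiplier. We assume the easy case and exact arithmetic, and we use the residual minimizer at every step, without rescaling it to the boundary. For convex problems, the ratio of the two residual norms is at most $\mathrm e=2.718\ldots$, whatever the condition number. For problems whose nonconvexity index is at most $t$, the worst ratio is $(\pi+o(1))\,t/\log^2 t$ as $t\to\infty$. Let $\kappa$ be the condition number of the exactly shifted matrix. For every tolerance, and without assuming convexity, MRTR needs at most $\lceil\sqrt\kappa\rceil+1$ more steps than the exactly shifted MINRES. It saves at most $\frac18\sqrt\kappa\log\kappa+2\sqrt\kappa+3$ steps over GLTR, and the constant $\frac18$ is best possible.

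**Keywords:** trust-region subproblem; generalized Lanczos trust-region method; minimal residual method; Lagrange multiplier; near-optimality

## 1. Introduction

Given a symmetric $A\in\mathbb R^{n\times n}$, a nonzero $g\in\mathbb R^n$ and a radius $\Delta>0$, the *trust-region subproblem* (TRS) is

$$\min_{\|x\|\le\Delta}\Big\{f(x)=\tfrac12x^TAx+x^Tg\Big\}.\tag{1.1}$$

It supplies the step in trust-region algorithms [1]. Its convex form, with $A\succeq0$, also arises in the Levenberg–Marquardt method and in norm-constrained least squares.

Solvers for (1.1) rely on factorizations [2], truncated conjugate gradients (CG) [3], eigenvalue reformulations [4], or projection. The GLTR method [5] projects (1.1) onto a Krylov subspace and produces an iterate $x_k$ and a multiplier $\lambda_k$. Its convergence is analyzed in [6–10]. These analyses bound the errors by polynomial approximation, and they show that $\lambda_k$ approaches the exact multiplier $\lambda_{\rm opt}$ at about twice the linear rate at which $x_k$ approaches the solution.

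On this basis, Zhang and Feng [11] proposed MRTR, which keeps $\lambda_k$ and replaces $x_k$ by the Krylov vector that minimizes $\|(A+\lambda_kI)x+g\|$. They prove that this lowers the residual and observe that it saves iterations. The natural benchmark for MRTR is MINRES [12] applied to $(A+\lambda_{\rm opt}I)x=-g$, which we call *ideal MINRES*. *Ideal CG* is defined in the same way. How far can MRTR fall behind ideal MINRES?

The asymptotic speed of $\lambda_k$ does not settle this. Changing the shift perturbs the residual by a term of size $(\lambda_{\rm opt}-\lambda_k)\Delta$, which can be arbitrarily large compared with the residual, even for convex problems (Example 1).

Assume the easy case $A+\lambda_{\rm opt}I\succ0$ and exact arithmetic. Let $\mu$ and $\kappa$ be the smallest eigenvalue and the condition number of $A+\lambda_{\rm opt}I$. We call $\chi=\lambda_{\rm opt}/\mu$ the *nonconvexity index*, since $\chi\le1$ exactly when $A\succeq0$. For the MRTR iterate defined in Section 2.2, we prove the following.

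1. Whenever $A+\lambda_kI\succeq0$, and hence at every step of a convex problem, the MRTR residual norm is between $1$ and $\mathrm e$ times that of ideal MINRES. The same holds for GLTR and ideal CG (Theorem 3.1).
2. Over all problems with $\chi\le t$, the worst ratio is $(\pi+o(1))t/\log^2t$ for MRTR and $(1+o(1))t$ for GLTR, as $t\to\infty$ (Theorem 3.2).
3. For every tolerance, MRTR trails ideal MINRES by at most $\lceil\sqrt\kappa\rceil+1$ steps. Its largest possible saving over GLTR is $\frac18\sqrt\kappa\log\kappa+O(\sqrt\kappa)$ steps (Theorems 3.3 and 3.4).

For a *fixed* shift, the relation between Galerkin and minimal residuals is classical [13, 14], and Chen and Meurant [15] use it to compare the two convergence curves. Chen and Persson [16] obtain sharp near-optimality factors, which grow with the condition number, for Lanczos approximations of a fixed Stieltjes function. Golub and von Matt [17] bracket the multiplier of a convex problem by Gauss and Gauss–Radau quadrature. We know of no earlier comparison between the residuals at $\lambda_k$ and at $\lambda_{\rm opt}$ with a factor independent of $\kappa$.

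Our proofs borrow three classical devices: the description of a Jacobi matrix as a loaded string [18], the sign-change argument behind Chebyshev's sum inequality, and the weight in Hardy's proof [20] of Carlson's inequality [19].

Section 2 recalls the two methods. Section 3 contains the comparison, its sharpness, and the iteration bounds. Section 4 works out two examples, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th column of the identity, and $s_{\min},s_{\max}$ for the extreme eigenvalues of $A$. Logarithms are natural.

## 2. Preliminaries

### 2.1. Solutions of the TRS (1.1)

A feasible $x_{\rm opt}$ is a global minimizer if and only if some $\lambda_{\rm opt}\ge0$ satisfies [1, 2]

$$(A+\lambda_{\rm opt}I)x_{\rm opt}=-g,\qquad \lambda_{\rm opt}(\Delta-\|x_{\rm opt}\|)=0,\qquad A+\lambda_{\rm opt}I\succeq0.$$

We always assume the *easy case*, that is, $\mu=s_{\min}+\lambda_{\rm opt}>0$. Then $\kappa=(s_{\max}+\lambda_{\rm opt})/\mu$.

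### 2.2. The GLTR and MRTR methods

The Lanczos process builds an orthonormal basis $Q_k=(q_1,\dots,q_k)$ of $\mathcal K_k=\operatorname{span}\{g,\dots,A^{k-1}g\}$ with

$$AQ_k=Q_kT_k+\beta_kq_{k+1}e_k^T,\qquad g=\beta_0q_1,\qquad\beta_0=\|g\|.$$

The tridiagonal matrix $T_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and positive off-diagonal $\beta_1,\dots,\beta_{k-1}$. Let $N$ be the first index with $\beta_N=0$. When $T_k+\lambda I\succ0$, define

$$x_k(\lambda)=-\beta_0Q_k(T_k+\lambda I)^{-1}e_1,$$

$$c_k(\lambda)=\|(A+\lambda I)x_k(\lambda)+g\|,\qquad m_k(\lambda)=\min_{x\in\mathcal K_k}\|(A+\lambda I)x+g\|.$$

These are the CG iterate, the CG residual norm and the MINRES residual norm at the shift $\lambda$. We set $c_0=m_0=\beta_0$.

GLTR minimizes $f$ over the feasible points of $\mathcal K_k$. Its iterate is $x_k=x_k(\lambda_k)$, where $\lambda_k$ is the multiplier of the projected problem. It is known that $T_k+\lambda_kI\succ0$ [5, Theorem 5.3] and that [21]

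$$0\le\lambda_1\le\dots\le\lambda_N=\lambda_{\rm opt}.\tag{2.1}$$

The MRTR iterate $\widetilde x_k$ is the vector attaining $m_k(\lambda_k)$. We use this definition at every step. The algorithm in [11] keeps the CG iterate during the first phase of GLTR, and its implementation rescales $\widetilde x_k$ before returning it; see Remark 3.

Put $p_{-1}=0$ and $p_j(\lambda)=\det(T_j+\lambda I)/(\beta_0\beta_1\cdots\beta_j)$ for $0\le j<N$, so that $p_0=1/\beta_0$. Expanding the determinant gives

$$\beta_{j+1}p_{j+1}=(\alpha_{j+1}+\lambda)p_j-\beta_jp_{j-1}.\tag{2.2}$$

**Lemma 2.1** (see [13–15]). *If $k<N$ and $T_k+\lambda I\succ0$, then $p_0(\lambda),\dots,p_k(\lambda)$ are positive, and*

$$c_k(\lambda)=\frac1{p_k(\lambda)},\qquad \frac1{m_k(\lambda)^2}=\sum_{j=0}^kp_j(\lambda)^2 .$$

*Proof.* The leading principal minors of $T_k+\lambda I$ are positive. By (2.2), the vector $\sum_{j\le k}(-1)^jp_j(\lambda)q_{j+1}$ spans the orthogonal complement of $(A+\lambda I)\mathcal K_k$ in $\mathcal K_{k+1}$. Its inner product with every residual $(A+\lambda I)x+g$, $x\in\mathcal K_k$, equals $1$. The minimal residual is parallel to this vector, and the CG residual is parallel to $q_{k+1}$. ∎

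## 3. Comparison with the exactly shifted iterations

For $1\le k<N$, define

$$\widetilde\rho_k=\frac{m_k(\lambda_k)}{m_k(\lambda_{\rm opt})},\qquad \rho_k=\frac{c_k(\lambda_k)}{c_k(\lambda_{\rm opt})}=\frac{\det(T_k+\lambda_{\rm opt}I)}{\det(T_k+\lambda_kI)},\qquad \sigma_k=\frac{\lambda_{\rm opt}-\lambda_k}{\mu}.$$

Thus $\widetilde\rho_k$ is the loss of MRTR against ideal MINRES, and $\rho_k$ is the loss of GLTR against ideal CG. By (2.1), $\sigma_k$ is nonincreasing and $0\le\sigma_k\le\chi$. Moreover, $\sigma_k\le1$ exactly when $A+\lambda_kI\succeq0$.

Fix $k$ and write $\delta=\lambda_{\rm opt}-\lambda_k$. If $\delta=0$, both ratios equal $1$. We therefore assume $\delta>0$ in the lemmas below, which gives $\|x_k\|\le\Delta=\|x_{\rm opt}\|$.

We work in the basis $(-1)^{j+1}q_{j+1}$, $0\le j<N$, of the invariant subspace $\mathcal K_N$, and number coordinates from $0$. The vector $-g$ becomes $(\beta_0,0,\dots,0)^T$, and $A$ becomes the matrix $J$ given by

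$$(Jw)_j=\alpha_{j+1}w_j-\beta_jw_{j-1}-\beta_{j+1}w_{j+1},\qquad w_{-1}=w_N=0.$$

By (2.2), the following sum telescopes for every $w\in\mathbb R^N$, every real $\lambda$ and $0\le j\le N-2$:

$$\sum_{i=0}^jp_i(\lambda)\big((J+\lambda I)w\big)_i=\beta_{j+1}\big(w_jp_{j+1}(\lambda)-w_{j+1}p_j(\lambda)\big).\tag{3.1}$$

Let $u$, $z$ and $v$ be the coordinate vectors of $x_k$, $x_k(\lambda_{\rm opt})$ and $x_{\rm opt}$, and put $d=u-z$. A positive definite tridiagonal matrix with negative off-diagonal entries has an entrywise positive inverse. Hence $v$ is positive, while $u_j$ and $z_j$ are positive for $j<k$ and zero for $j\ge k$. Finally, set

$$a_j=p_j(\lambda_k),\quad b_j=p_j(\lambda_{\rm opt}),\quad\varphi_j=\frac{b_j}{a_j}\quad(0\le j\le k),\qquad \ell_j=\frac1{\beta_{j+1}a_ja_{j+1}}\quad(0\le j<k),$$

and extend $a$ and $b$ by zeros to vectors in $\mathbb R^N$. By Lemma 2.1, $\widetilde\rho_k=\|b\|/\|a\|$, $\varphi_0=1$ and $\varphi_k=\rho_k$.

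### 3.1. Main results

We need three lemmas.

**Lemma 3.1.** *For $0\le j<k$,*

$$\frac{u_j}{a_j}-\frac{u_{j+1}}{a_{j+1}}=\ell_j,\tag{3.2a}$$

$$\beta_{j+1}(z_jb_{j+1}-z_{j+1}b_j)=\beta_{j+1}(v_jb_{j+1}-v_{j+1}b_j)=1,\tag{3.2b}$$

$$\varphi_{j+1}-\varphi_j=\delta\,\ell_j\sum_{i=0}^ja_ib_i>0,\tag{3.2c}$$

$$\frac{d_j}{a_j}-\frac{d_{j+1}}{a_{j+1}}\ge\ell_j\Big(1-\frac1{\varphi_{j+1}}\Big)>0.\tag{3.2d}$$

*In particular, $d$ is nonnegative and nonzero. Furthermore,*

$$\rho_k=1+\delta\,b^Tu,\qquad a^Tu=\operatorname{tr}(T_k+\lambda_kI)^{-1},\qquad b^Tz=\operatorname{tr}(T_k+\lambda_{\rm opt}I)^{-1}.\tag{3.3}$$

*Proof.* In rows $0,\dots,k-1$, the vectors $(J+\lambda_kI)u$, $(J+\lambda_{\rm opt}I)z$ and $(J+\lambda_{\rm opt}I)v$ all agree with $(\beta_0,0,\dots,0)^T$. In the same rows, $(J+\lambda_kI)b$ agrees with $-\delta b$. So (3.1) gives (3.2a)–(3.2c).

With $Z_j=z_j/a_j$, identity (3.2b) reads $Z_j\varphi_{j+1}-Z_{j+1}\varphi_j=\ell_j$. Since $\varphi_j\le\varphi_{j+1}$ and $Z_{j+1}\ge0$, we get $Z_j-Z_{j+1}\le\ell_j/\varphi_{j+1}$. Subtracting this from (3.2a) gives (3.2d). The sign of $d$ follows because $d_k=0$.

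Now let $w$ be the coordinate vector of $x_k(\lambda)$. Apply (3.1) with $j=k-1$ and the shift $\lambda+t$:

$$\beta_kw_{k-1}\,p_k(\lambda+t)=1+t\sum_{i<k}p_i(\lambda+t)w_i.$$

The case $t=0$ shows that the left side equals $\det(T_k+(\lambda+t)I)/\det(T_k+\lambda I)$. Taking $\lambda=\lambda_k$ and $t=\delta$ gives the first identity in (3.3). Differentiating at $t=0$, with $\lambda=\lambda_k$ and with $\lambda=\lambda_{\rm opt}$, gives the other two. ∎

The trust-region constraint enters only through the next lemma.

**Lemma 3.2.** *Let $w\in\mathbb R^N$ be positive, and suppose that $(u_j+v_j)/w_j$ is nonincreasing in $j$. Then $w^Tu\le w^Tv$.*

*Proof.* In rows $0,\dots,k-1$, the vector $(J+\lambda_kI)(u-v)$ agrees with $\delta v$, which is positive. By (3.1), $(u_j-v_j)/a_j$ is decreasing for $0\le j\le k$. Also $u_j-v_j<0$ for $j\ge k$. Hence there is $j_0\le k$ such that $u_j\ge v_j$ for $j<j_0$ and $u_j<v_j$ for $j\ge j_0$. With $h_j=(u_j+v_j)/w_j>0$,

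$$0\ge\|u\|^2-\|v\|^2=\sum_j(u_j-v_j)w_jh_j\ge h_{j_0}\sum_j(u_j-v_j)w_j.\qquad∎$$

**Lemma 3.3.** *We have $\|d\|\le1/(\mu\|b\|)$.*

*Proof.* Let $y=v-z$. By (3.2b), $y_j=\gamma b_j$ for $j\le k$, where $\gamma=v_k/b_k>0$. For $j\ge k$ we have $y_j=v_j$, so $y$ is positive. The only nonzero entry of $(J+\lambda_{\rm opt}I)y$ is in row $k$, and it equals $\beta_kz_{k-1}=1/b_k$. Therefore

$$\mu\|y\|^2\le y^T(J+\lambda_{\rm opt}I)y=\gamma\le\|y\|/\|b\|,$$

so that $\|y\|\le1/(\mu\|b\|)$. It remains to show that $\|d\|\le\|y\|$.

Let $V_j=\beta_j(u_jz_{j-1}-u_{j-1}z_j)$ for $1\le j\le k$. Then $V_k=0$. For $1\le j<k$, row $j$ of the equations for $u$ and $z$ gives $V_j-V_{j+1}=\delta u_jz_j>0$. Thus $V_j>0$ for $1\le j<k$, and $u_j/z_j$ increases on $0\le j<k$. By (3.2b), so does $y_j/z_j=\gamma b_j/z_j$.

Take $w=d+y$, which is positive. We have just shown that $w_j/z_j$ increases on $0\le j<k$, and $z_j=0$ for $j\ge k$. Hence $(u_j+v_j)/w_j=1+2z_j/w_j$ is nonincreasing. Lemma 3.2 yields $(d+y)^T(d-y)\le0$. ∎

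**Theorem 3.1.** *Suppose that TRS (1.1) is in the easy case, and let $1\le k<N$. Then $1\le\widetilde\rho_k\le\rho_k$, and the following hold.*

*(i) If $A+\lambda_kI\succeq0$, then*

$$(\lambda_{\rm opt}-\lambda_k)\operatorname{tr}(T_k+\lambda_kI)^{-1}\le1\qquad\text{and}\qquad\rho_k\le\mathrm e.\tag{3.4}$$

*(ii) In all cases,*

$$\rho_k\le1+\sigma_k+\sqrt{2\sigma_k},\tag{3.5a}$$

$$\widetilde\rho_k\Big(\log\rho_k-1+\frac1{\rho_k}\Big)^2\le\pi\sigma_k.\tag{3.5b}$$

*Proof.* We may assume $\delta>0$. By (3.2c), $1\le b_j/a_j\le\rho_k$ for $j\le k$, so $1\le\widetilde\rho_k\le\rho_k$. Let $\theta_1,\dots,\theta_k>0$ be the eigenvalues of $T_k+\lambda_kI$. Then $\rho_k=\prod_i(1+\delta/\theta_i)$.

We first prove (3.4). Put $w_j=p_j(\lambda_k)$ for $0\le j<N$. The matrix $T_N+\lambda_kI$ is positive semidefinite and irreducible. By strict interlacing, its proper leading blocks are positive definite, so $w$ is positive.

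The vector $(J+\lambda_kI)w$ vanishes except in its last entry, which is $\det(T_N+\lambda_kI)/(\beta_0\cdots\beta_{N-1})\ge0$. Consequently,

$$0\le w^T(J+\lambda_kI)v=1-\delta\,w^Tv.$$

By (3.1), for $0\le j\le N-2$,

$$\beta_{j+1}(v_jw_{j+1}-v_{j+1}w_j)=1-\delta\sum_{i\le j}w_iv_i\ge0.$$

So $v_j/w_j$ is nonincreasing, and by (3.2a) so is $u_j/w_j$. Lemma 3.2 and (3.3) now give

$$\delta\operatorname{tr}(T_k+\lambda_kI)^{-1}=\delta\,w^Tu\le\delta\,w^Tv\le1.$$

It follows that $\rho_k\le\exp(\sum_i\delta/\theta_i)\le\mathrm e$.

Next we prove (3.5a). By (3.3) and Lemma 3.3,

$$\rho_k-1=\delta\,b^Tz+\delta\,b^Td\le\sum_i\frac{\delta}{\theta_i+\delta}+\frac\delta\mu\le\log\rho_k+\sigma_k.$$

The function $r\mapsto r-1-\log r$ increases on $[1,\infty)$. At $r=1+\sqrt{2\sigma_k}+\sigma_k$ its value is at least $\sigma_k$, because this $r$ is at most $\exp\sqrt{2\sigma_k}$. This gives (3.5a).

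Finally we prove (3.5b). Put $\xi_j=\ell_0+\dots+\ell_{j-1}$, with $\xi_0=0$. Let $\varphi$ and $D$ be the piecewise linear functions on $[0,\xi_k]$ with values $\varphi_j$ and $d_j/a_j$ at the nodes $\xi_j$. By (3.2d), $D\ge0$ and

$$-D'\ge1-1/\varphi\ge0\tag{3.6}$$

between the nodes.

Let $\zeta=\varphi'/\varphi\ge0$, with $\zeta(0-)=0$. Between the nodes, $\zeta'=-\zeta^2$. By (3.2c), $\zeta$ jumps by $\delta a_jb_j/\varphi_j=\delta a_j^2$ at $\xi_j$ for $0\le j<k$.

Set $\tau=\|d\|/\|a\|$ and $h=\tau^2+D^2$. Since $h$ is nonincreasing, $(h\zeta)'\le-h\zeta^2$ between the nodes. The function $h\zeta$ starts at $0$ and ends at a nonnegative value. Hence

$$\int_0^{\xi_k}h\zeta^2\le\delta\sum_{j<k}a_j^2h(\xi_j)\le\delta\big(\tau^2\|a\|^2+\|d\|^2\big)=2\delta\|d\|^2.$$

On the other hand, (3.6) gives

$$\int_0^{\xi_k}\frac{(1-1/\varphi)^2}{h}\le\int_0^{\xi_k}\frac{-D'}{\tau^2+D^2}\le\frac\pi{2\tau}.$$

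Since $\int_0^{\xi_k}(1-1/\varphi)\zeta=\log\rho_k-1+1/\rho_k$, the Cauchy–Schwarz inequality and Lemma 3.3 yield

$$\Big(\log\rho_k-1+\frac1{\rho_k}\Big)^2\le\pi\delta\|d\|\|a\|\le\frac{\pi\delta\|a\|}{\mu\|b\|}=\frac{\pi\sigma_k}{\widetilde\rho_k}.\qquad∎$$

For a convex problem, every residual bound for ideal MINRES therefore passes to MRTR at the cost of a factor $\mathrm e$. This includes bounds that exploit clusters, outliers or the components of $g$.

**Corollary 3.1.** *If $A\succeq0$ and $1\le k<N$, then*

$$\|(A+\lambda_kI)\widetilde x_k+g\|\le\mathrm e\min_{\deg P\le k,\ P(0)=1}\|P(A+\lambda_{\rm opt}I)g\|,$$

$$\lambda_k\le\lambda_{\rm opt}\le\lambda_k+\frac1{\operatorname{tr}(T_k+\lambda_kI)^{-1}}.$$

**Remark 1.** The proof of Theorem 3.1 uses only four facts: $T_k+\lambda_kI\succ0$, $A+\lambda_{\rm opt}I\succ0$, $\lambda_k\le\lambda_{\rm opt}$, and $\|x_k\|\le\|x_{\rm opt}\|$. In the easy case, these also hold for the Lanczos method for cubic regularization, where the multiplier is proportional to the norm of the iterate and these norms are nondecreasing [22]. So the theorem covers that method as well.

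### 3.2. Sharpness

For $t>0$, let $\widetilde\Psi(t)$ and $\Psi(t)$ be the suprema of $\widetilde\rho_k$ and $\rho_k$ over all easy-case problems with $\chi\le t$, in all dimensions, and over all $1\le k<N$. The next lemma completes given Lanczos data to an unfavorable problem.

**Lemma 3.4.** *Let $\beta_0=1$. Suppose we are given $\beta_k>0$, $\delta>0$, and a $k\times k$ tridiagonal $T_k\succ0$ with positive off-diagonal. Put $\Delta=\|T_k^{-1}e_1\|$, and form $b,z\in\mathbb R^{k+1}$ from these data at the shift $\delta$. Then there is a unique $\gamma>0$ with $\|z+\gamma b\|=\Delta$. For a suitable $\alpha_{k+1}$, the TRS with $A=T_{k+1}$, $g=e_1$ and radius $\Delta$ is in the easy case and satisfies $\lambda_k=0$, $\lambda_{\rm opt}=\delta$, and*

$$\chi\le\delta\|(T_k+\delta I)^{-1}\|+\delta\gamma\|b\|^2\le1+\delta\Delta\|b\|.\tag{3.7}$$

*Proof.* The vectors $z$ and $b$ are nonnegative, and $\|z\|<\Delta$. So $\gamma$ exists, is unique, and satisfies $\gamma\|b\|\le\Delta$.

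Let $J_k$ be the leading $k\times k$ block of $J$. Choose $\alpha_{k+1}$ so that the Schur complement of $J_k+\delta I$ in $J+\delta I$ equals $1/(\gamma b_k^2)$. Then $J+\delta I\succ0$. Since $(J+\delta I)b$ vanishes in its first $k$ rows, block inversion gives

$$(J+\delta I)^{-1}=\begin{pmatrix}(J_k+\delta I)^{-1}&0\\0&0\end{pmatrix}+\gamma\,bb^T.$$

The first column of this matrix is $z+\gamma b$, which has norm $\Delta$. Hence $\lambda_{\rm opt}=\delta$. The choice of $\Delta$ gives $\lambda_k=0$. Taking norms in the last display proves (3.7). ∎

**Theorem 3.2.** *As $t\to\infty$,*

$$\widetilde\Psi(t)=(\pi+o(1))\frac{t}{\log^2t}.$$

*For every $t>0$, we have $1+t\le\Psi(t)\le1+t+\sqrt{2t}$. The constant $1$ in the trace inequality (3.4) is best possible, even for convex problems.*

*Proof.* The upper bound on $\Psi$ follows from (3.5a). The function $\log r-1+1/r$ is nonnegative and increasing on $[1,\infty)$. So (3.5b) and $\widetilde\rho_k\le\rho_k$ give

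$$\widetilde\rho_k\big(\log\widetilde\rho_k-1+1/\widetilde\rho_k\big)^2\le\pi t,$$

which implies the upper bound on $\widetilde\Psi$.

For the lower bound on $\Psi$, apply Lemma 3.4 with $k=1$, $T_1=(1)$ and $0<\delta<t$. Here $\Delta=1$, $z=(1/(1+\delta),0)^T$ and $b=(1,(1+\delta)/\beta_1)^T$. As $\beta_1\to\infty$, we have $\gamma\to\delta/(1+\delta)$, and the middle term of (3.7) tends to $\delta$. Thus $\chi\le t$ for large $\beta_1$, while $\rho_1=1+\delta$ and $\delta\operatorname{tr}T_1^{-1}=\delta$. Letting $\delta\uparrow t$ gives $\Psi(t)\ge1+t$. The case $t=1$ proves the claim about (3.4).

For the lower bound on $\widetilde\Psi$, let $r\to\infty$, and put $n=k+1=\lceil\log^2r\rceil$ and $\vartheta=\pi/(2n)$. Take $\alpha_1=\dots=\alpha_k=2\cos\vartheta$ and $\beta_0=\dots=\beta_k=1$. The smallest eigenvalue of $T_k$ is $2\cos\vartheta-2\cos2\vartheta>0$. At the shift $0$,

$$a_j=\frac{\sin(j+1)\vartheta}{\sin\vartheta},\qquad u_j=\sin(k-j)\vartheta\qquad(0\le j\le k).$$

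Hence $\|a\|^2=(n+1)/(2\sin^2\vartheta)$ and $\Delta^2=\|u\|^2=(n-1)/2$, so that

$$\Delta\|a\|=(1+o(1))\,n^2/\pi.$$

By continuity, we can choose $\delta>0$ with $\|b\|=r\|a\|$. Define $\omega\ge0$ by $2\cosh\omega=\max\{2,\,2\cos\vartheta+\delta\}$. If $\omega>0$, then $b_k=\sinh(n\omega)/\sinh\omega\ge\mathrm e^{k\omega}$. In either case,

$$k\omega\le\log(r\|a\|)=(1+o(1))\log r.$$

In particular $\omega\to0$, and

$$\delta\le2\cosh\omega-2\cos\vartheta\le(1+o(1))\frac{\log^2r}{n^2}.$$

Lemma 3.4 now gives a problem with $\widetilde\rho_k=r$ and

$$\chi\le1+r\delta\Delta\|a\|\le(1+o(1))\frac{r\log^2r}{\pi}.$$

For any fixed $0<c<\pi$, the choice $r=ct/\log^2t$ makes $\chi\le t$ for all large $t$. ∎

**Remark 2.** These examples have $\lambda_k=0$ with $x_k$ on the boundary. Replacing $A$ by $A-\eta I$, with a small $\eta>0$, makes $\lambda_k=\eta$. It leaves both ratios unchanged and increases $\chi$ by only $\eta/\mu$. The same lower bounds therefore hold for steps in the second phase of GLTR.

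### 3.3. Iteration numbers

Fix a tolerance $0<\varepsilon<\|g\|$. Let $K_*$, $K_{\rm M}$ and $K_{\rm G}$ be the first indices $k$ at which $m_k(\lambda_{\rm opt})$, $m_k(\lambda_k)$ and $c_k(\lambda_k)$, respectively, are at most $\varepsilon$. These are the iteration numbers of ideal MINRES, MRTR and GLTR. All three are at most $N$.

We use the classical Chebyshev estimate [23]. For $0<\nu\le L$ and each integer $h\ge0$, some polynomial $C$ of degree at most $h$ satisfies

$$C(0)=1,\qquad\max_{[\nu,L]}|C|\le2\exp\big(-2h\sqrt{\nu/L}\big).\tag{3.8}$$

The next lemma shows that a poor multiplier forces fast convergence of ideal MINRES. This removes the dependence on $\chi$ from the iteration bounds.

**Lemma 3.5.** *Let $\eta_j=\sqrt{\max\{1,\sigma_j\}}$. For $0\le i<j<N$,*

$$m_j(\lambda_{\rm opt})\le2\,m_i(\lambda_{\rm opt})\exp\Big(-\frac{2(j-i-1)\eta_j}{\sqrt\kappa}\Big),\qquad \rho_j\le\tfrac12\mathrm e^{2\eta_j}.$$

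*Proof.* Since $T_j+\lambda_jI\succ0$, the spectrum of $T_j+\lambda_{\rm opt}I$ lies in $[\eta_j^2\mu,\kappa\mu]$. Every polynomial $P$ of degree less than $j$ satisfies

$$\|P(A+\lambda_{\rm opt}I)g\|=\beta_0\|P(T_j+\lambda_{\rm opt}I)e_1\|.$$

Take $P=CP_i$. Here $P_i$ is the ideal MINRES residual polynomial at step $i$, and $C$ is given by (3.8) for this interval with $h=j-i-1$. This proves the first bound.

By (3.5a), $\rho_j\le1+\sqrt2\,\eta_j+\eta_j^2$. The inequality $1+\sqrt2\,\eta+\eta^2\le\frac12\mathrm e^{2\eta}$ holds at $\eta=1$, and the logarithmic derivative of its left side is at most $2$. It therefore holds for all $\eta\ge1$. ∎

**Theorem 3.3.** *For every TRS in the easy case and every $0<\varepsilon<\|g\|$,*

$$K_*\le K_{\rm M}\le K_*+\lceil\sqrt\kappa\rceil+1,\tag{3.9a}$$

$$K_{\rm M}\le K_{\rm G}\le K_*+\tfrac18\sqrt\kappa\log\kappa+2\sqrt\kappa+3.\tag{3.9b}$$

*In particular, $0\le K_{\rm G}-K_{\rm M}\le\frac18\sqrt\kappa\log\kappa+2\sqrt\kappa+3$.*

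*Proof.* The left inequalities follow from $m_k(\lambda_{\rm opt})\le m_k(\lambda_k)\le c_k(\lambda_k)$.

Write $m_j=m_j(\lambda_{\rm opt})$ and $h=\lceil\sqrt\kappa\rceil$. For $t\ge1$, put $j=K_*+1+\lceil t\sqrt\kappa\rceil$. The sequence $\eta_l$ is nonincreasing and at least $1$. So Lemma 3.5 gives

$$\rho_l\,m_j\le\tfrac12\mathrm e^{2\eta_j}\cdot2\varepsilon\,\mathrm e^{-2t\eta_j}\le\varepsilon\,\mathrm e^{-2(t-1)}\qquad(j\le l<N).\tag{3.10}$$

First take $t=1$. Either $j\ge N$, or $m_j(\lambda_j)\le\rho_jm_j\le\varepsilon$. In both cases $K_{\rm M}\le j$, which proves (3.9a).

Now take $t=1+\frac18\log\kappa$. It suffices to show that $K_{\rm G}\le j+h$, and we may assume $j+h<N$. Estimate (3.8) on $[\mu,\kappa\mu]$ gives $m_{j+h}\le2\mathrm e^{-2}m_j$. By Lemma 2.1,

$$\sum_{l=j+1}^{j+h}c_l(\lambda_{\rm opt})^{-2}=m_{j+h}^{-2}-m_j^{-2}\ge12\,m_j^{-2}.$$

As in [15], we compare this sum with its largest term. Some $l$ with $j<l\le j+h$ satisfies

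$$c_l(\lambda_{\rm opt})\le\sqrt{h/12}\;m_j\le\kappa^{1/4}m_j.$$

By (3.10), $c_l(\lambda_l)=\rho_l\,c_l(\lambda_{\rm opt})\le\kappa^{1/4}\varepsilon\,\mathrm e^{-2(t-1)}=\varepsilon$. ∎

The leading term of the saving is attained on Chebyshev nodes, which are used as a test problem in [11].

**Theorem 3.4.** *Let $A=\operatorname{diag}\big(\cos\frac{(2j-1)\pi}{2n}\big)_{j=1}^n$ and $g=n^{-1/2}(1,\dots,1)^T$. Choose $\Delta$ so that $\lambda_{\rm opt}=\cosh\omega$, where $\omega>0$. Suppose that $\varepsilon^2\le\omega$ and $n\ge\max\{\omega^{-2},\,\omega^{-1}\log(1/\varepsilon)\}$. Then, as $\omega\to0$, we have $\kappa\to\infty$ and, uniformly in $\varepsilon$ and $n$,*

$$K_{\rm G}-K_{\rm M}=\tfrac18\sqrt\kappa\log\kappa+O(\sqrt\kappa).$$

*Proof.* Since $1-s_{\max}=1+s_{\min}=O(\omega^4)$, we have $\sqrt\kappa=2/\omega+O(\omega)$. The discrete orthogonality of the Chebyshev polynomials gives $N=n$, $\alpha_j=0$, $\beta_1=1/\sqrt2$, and $\beta_j=1/2$ for $2\le j<n$. By (2.2) and Lemma 2.1, for $1\le k<n$,

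$$c_k(\lambda_{\rm opt})=\frac1{\sqrt2\cosh k\omega},\qquad \frac1{m_k(\lambda_{\rm opt})^2}=1+2\sum_{j=1}^k\cosh^2j\omega\ge\frac{\mathrm e^{2k\omega}-1}{4\omega}.\tag{3.11}$$

Using $c_k(\lambda_k)\ge c_k(\lambda_{\rm opt})$ and $\varepsilon^2\le\omega$, we obtain

$$K_{\rm G}\ge\frac1\omega\log\frac1{\sqrt2\,\varepsilon},\qquad K_*\le1+\frac1{2\omega}\log\frac{5\omega}{\varepsilon^2}.$$

Hence

$$K_{\rm G}-K_*\ge\frac1{2\omega}\log\frac1{10\omega}-1=\tfrac18\sqrt\kappa\log\kappa-O(\sqrt\kappa).$$

Theorem 3.3 supplies both $K_{\rm M}=K_*+O(\sqrt\kappa)$ and the matching upper bound. ∎

**Remark 3.** The implementation in [11] uses the CG residual during the first phase. It also repeats the stopping test after rescaling $\widetilde x_k$ to the boundary. Both modifications can only postpone termination. The upper bound on the saving over GLTR therefore applies to that implementation too. We do not claim the upper bound in (3.9a) for it.

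## 4. Numerical examples

The values in this section are obtained from closed formulas.

**Example 1.** Let $A=\operatorname{diag}(0,1)$, $g=(\sqrt w,\sqrt{1-w})^T$ and $\Delta=1/(1-w)$, where $0<w<1$. Then $\lambda_1=0$, $\widetilde x_1=-g$ and $m_1(\lambda_1)=\sqrt w$. The exact multiplier solves

$$\frac{w}{\lambda_{\rm opt}^2}+\frac{1-w}{(1+\lambda_{\rm opt})^2}=\frac1{(1-w)^2}.$$

For $w=\frac12$, we get $\lambda_{\rm opt}=(\sqrt3-1)/2$, $a=(1,1)^T$ and $b=(1,\sqrt3)^T$. Hence $\widetilde\rho_1=\sqrt2$, and the best constant for MRTR on convex problems satisfies

$$\sqrt2\le\widetilde\Psi(1)\le\mathrm e.$$

As $w\to0$, we have $\lambda_{\rm opt}\sim(w/2)^{1/3}$. Therefore

$$\frac{(\lambda_{\rm opt}-\lambda_1)\Delta}{m_1(\lambda_1)}\to\infty\qquad\text{and}\qquad\frac{\|(A+\lambda_{\rm opt}I)\widetilde x_1+g\|}{m_1(\lambda_1)}\to\infty,$$

although $\widetilde\rho_1\le\mathrm e$. So Theorem 3.1 does not follow from the multiplier error being small. It is a statement about the pair $(\lambda_k,\widetilde x_k)$, and $\widetilde x_k$ alone need not have a near-minimal residual at the exact shift.

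**Example 2.** Example 1(a) of [11] with the constant vector $g$ is the problem of Theorem 3.4 with $A$ multiplied by $100$. Its parameters are $n=10^4$, $\Delta=1$ and $\varepsilon=10^{-8}$. Up to a negligible quadrature error, the secular equation is $\lambda(\lambda^2-10^4)^{-3/2}=1$. This gives

$$\lambda_{\rm opt}=100\cosh\omega\approx100.1077,\qquad\omega\approx0.046416,\qquad\kappa\approx1857.$$

The formulas (3.11) are unaffected by the scaling. They show that ideal CG stops after $405$ steps and ideal MINRES after $379$. These are exactly the iteration numbers reported for GLTR and MRTR in [11, Table 1].

## 5. Conclusions

In the easy case and in exact arithmetic, freezing the GLTR multiplier costs at most a factor $\mathrm e$ in the minimal residual of a convex problem. For nonconvex problems, the worst cost grows like $\pi\chi/\log^2\chi$, but it never amounts to more than $\lceil\sqrt\kappa\rceil+1$ iterations. The number of iterations that MRTR saves over GLTR is bounded independently of the tolerance, and its largest possible value is $\frac18\sqrt\kappa\log\kappa+O(\sqrt\kappa)$.

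We have not determined the exact convex constant $\widetilde\Psi(1)\in[\sqrt2,\mathrm e]$. A corresponding comparison for the iterate rescaled to the boundary is also left for future work.
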